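# The Value of Performance-Dependent Item Costs in Stochastic Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic submodular maximization problem of Fukunaga, Konishi, Fujita, and Kawarabayashi (2019), a selected item is paid for according to its random performance, and the budget may never be exceeded. We ask how the optimal value changes if each item is instead paid a flat fee equal to its expected cost. We prove that performance-dependent costs increase the optimal value by a factor of at most 2, and that this is tight. The tight factor tends to $e/(e-1)$ as the fees become small. Conversely, if no payment exceeds a fraction $\beta\in(1/2,1)$ of the budget, then performance-dependent costs decrease the optimal value by a factor of at most $1+1/(1-\beta)$. All these bounds hold under arbitrary downward-closed constraints and prescribed selection orders, and the last bound is tight in this generality. The proofs rest on a contention resolution scheme for decision trees.

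## 1 Introduction

A buyer selects items one at a time, observes the random performance of each, and wants to maximize a submodular utility within a budget. In the classical model, each item has a fixed price. Fukunaga et al. (2019) let the price depend on the observed performance, while still requiring that the budget is never exceeded. Their work and its successors approximate the optimal policy for given cost functions.

This paper asks what the dependence itself is worth. We replace the cost of each item by its expectation, which we call its *flat fee*. A risk-neutral seller is indifferent to this change. The buyer is not, as two examples show.

**Indivisible fees:** Every labeler delivers one unit of value. With probability slightly above $1/2$, a labeler earns a bonus equal to the whole budget, and otherwise earns nothing. The buyer can keep hiring until the bonus is paid, and obtains almost two units on average. Under flat fees, only one labeler is affordable.

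**Diminishing returns:** A user needs one good article, and each article is good with probability $1/k$. Reading a good article uses the whole budget, while skipping a bad one is free. With enough articles, a recommender succeeds with probability close to 1. Under flat fees it has only $k$ attempts, and succeeds with probability about $1-1/e$ for large $k$.

The two gains have different causes, so one may expect an instance containing both to show a gain above 2. Natural relaxations of the problem do exceed the flat-fee optimum by factors of 2.31 and 3 (Section 6.3). Our main theorem says that actual policies never gain more than 2. Thus submodular objectives are no worse than additive ones in this respect.

The proof works directly on the decision tree of an optimal policy. A branch of this tree may cost many times the budget under flat fees, so the flat-fee policy must omit items. When it omits an item, it is free to choose the branch along which to continue. We show that this freedom suffices to execute every node of the tree with at least half of its original probability.

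Our results are the following.

- Performance-dependent costs gain a factor of at most 2 over flat fees, and this is tight (Theorem 1).
- If all fees are at most $1/k$ of the budget, where $k\ge2$, then the worst-case ratio of the flat-fee optimum to the original optimum lies between $1-(\frac{k}{k+1})^{k-1}$ and $1-(\frac{k}{k+1})^{k}$ (Corollary 2 and Proposition 1).
- We compare any two cost structures with equal means in terms of the largest payment (Theorem 2). This gives the tight bound $1+1/(1-\beta)$ on the loss caused by performance-dependent costs.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 introduces contention resolution for decision trees and proves the factor 2. Section 5 treats bounded payments. Section 6 gives the tight instances, and Section 7 lists what remains open.

## 2 Related Work

Fukunaga et al. (2019) gave a $(1-e^{-1/4})/2$-approximation for their problem, extending the work of Gupta et al. (2011) on additive objectives. Yang et al. (2022) improved the ratio to $(1-e^{-1/2})/2$, and Tang (2021) added constraints on the selected set. Feldman et al. (2026) approximate optimal sequences of outcome-dependent contracts under the same rule against exceeding the budget. To our knowledge, the comparison with flat fees has not been studied for submodular objectives.

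Dean, Goemans, and Vondrák (2008) bounded adaptive stochastic knapsack policies by a linear program on mean sizes. In our setting, their argument gives the factor 2 for additive objectives without side constraints. For submodular objectives, the standard route combines adaptive greedy (Golovin and Krause 2011) with the best single item (Khuller, Moss, and Naor 1999). Its usual analysis multiplies the two losses, giving $2e/(e-1)\approx3.16$, and it does not handle general side constraints. Another route uses the concave relaxation behind the analysis of Asadpour and Nazerzadeh (2016). Proposition 4 shows that this relaxation cannot give a factor below 2.31.

The closest technique is that of Gupta, Nagarajan, and Singla (2017) and Bradac, Singla, and Zuzic (2019). They bound adaptivity gaps by walking down an optimal decision tree with simulated outcomes and arguing by induction on subtrees. We borrow both ideas. Their walk selects an entire branch, which is feasible in their setting. Here the difficulty is that a branch is not affordable.

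Contention resolution schemes, and their derivation from weighted inequalities by duality, are due to Chekuri, Vondrák, and Zenklusen (2014). Fukunaga et al. extended them to product distributions on the integer lattice. Executing every part of a relaxed solution with a uniformly reduced probability is also the idea behind the roundings of Alaei (2014) and Ma (2014).

## 3 Setting

Let $I$ be a finite set of items, and let $[B]=\{0,\dots,B\}$. Each item $i$ has an independent state $\theta(i)\in\{1,\dots,B\}$, which equals $j$ with probability $p_i(j)>0$. A policy selects distinct items one at a time and observes the state of each selected item. Its *realization vector* $u\in[B]^I$ has $u(i)=\theta(i)$ for selected items and $u(i)=0$ for the others.

The objective $f:[B]^I\to\mathbb R_+$ is monotone and lattice-submodular. Let $\chi_i$ be the $i$th unit vector, and let $\vee$ denote the componentwise maximum. We use only the following consequence, valid whenever $u\le u'$ and $u'(i)=0$:

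$$f(u\vee j\chi_i)-f(u)\ \ge\ f(u'\vee j\chi_i)-f(u')\ \ge\ 0. \tag{1}$$

We write $f_{\rm avg}(\pi)$ for the expected final value of a policy $\pi$. Each of our upper bounds compares two values with a factor of at least 1, so we may subtract a constant and assume $f(0)=0$.

**Tariffs.** We scale the budget to 1. A *tariff* $c$ assigns a payment $c_i(j)\in[0,1]$ to each item $i$ and state $j$. As in Fukunaga et al., overrunning the budget is forbidden.

**Assumption 1.** *A policy may select item $i$ only if its unspent budget is at least $\max_j c_i(j)$.*

A tariff is *monotone* if every $c_i$ is nondecreasing, which Fukunaga et al. also assume. Our upper bounds do not need monotonicity. Our examples satisfy it, except in Proposition 3.

**Side constraints.** The sequence of selected items must belong to a given nonempty family $\mathcal S$ that is closed under taking subsequences. This covers every downward-closed constraint on the selected set, as well as a prescribed order of arrival. The original problem is the case in which $\mathcal S$ contains all sequences of distinct items.

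Let $\mathrm{OPT}(c)$ be the optimal value under tariff $c$. The flat fee of item $i$ is

$$\mu_i=\sum_j p_i(j)c_i(j).$$

Let $\mathrm{FLAT}(R)$ be the optimal value when item $i$ always costs $\mu_i$ and the budget is $R$, and put $\mathrm{FLAT}=\mathrm{FLAT}(1)$. All these optima are over adaptive policies, with the same $f$, state distributions, and $\mathcal S$.

**Decision trees.** A randomized policy is a mixture of deterministic ones, so $\mathrm{OPT}(c)$ is attained by a deterministic policy $\pi$. We view $\pi$ as a finite tree with root $o$. An internal node $v$ selects an item $i_v$ and has one child $v_j$ for each state $j$. We abbreviate $p_v=p_{i_v}$ and $\mu_v=\mu_{i_v}$.

Let $u_v$ be the realization vector on arrival at $v$. Let $P(w\mid v)$ be the probability that $\pi$, started at $v$, visits $w$; in particular $P(v\mid v)=1$. The expected gain at an internal node is

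$$g_v=\sum_j p_v(j)\bigl(f(u_v\vee j\chi_{i_v})-f(u_v)\bigr)\ge0.$$

For a set $X$ of internal nodes, define

$$W_v(X)=\sum_{w\in X}P(w\mid v)\,g_w,\qquad L_v(X)=\sum_{w\in X}P(w\mid v)\,\mu_w.$$

We omit $X$ when it consists of all internal nodes.

**Lemma 1.** *We have $f_{\rm avg}(\pi)=W_o$, and $L_v\le1$ for every node $v$.*

*Proof.* The first claim follows by summing the gains along a branch and taking expectations. Conditioned on visiting $w$, the expected payment at $w$ is $\mu_w$. Hence $L_v$ is the expected total payment from $v$ onward. By Assumption 1, the payments along every branch sum to at most 1. □

Lemma 1 is the only property of the tariff $c$ that our upper bounds use. It matters that the bound holds at every node and not only at the root.

## 4 Rounding to Flat Fees

This section converts the tree of $\pi$ into a policy that pays flat fees. We first describe the class of policies used, and then prove the main theorem.

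### 4.1 Contention Resolution for Decision Trees

A *replay* of $\pi$ walks down the tree from the root. At an internal node $v$ it may stop, or perform one of two actions.

- **Take:** select $i_v$, observe its state $j$, and move to $v_j$.
- **Skip:** select nothing, observe nothing, and move to any child of its choice.

A replay may be randomized. Let $\tau(v)$ be the probability that it takes $v$.

**Lemma 2.** *Every replay obeys $\mathcal S$ and has expected value at least $\sum_v\tau(v)g_v$.*

*Proof.* The selected items form a subsequence of a branch of $\pi$, so their sequence belongs to $\mathcal S$. When the replay arrives at $v$, its realization vector $u$ satisfies $u(i)\in\{0,u_v(i)\}$ for all $i$. Thus $u\le u_v$.

The items on a branch are distinct, so $u_v(i_v)=0$ and $\theta(i_v)$ is still unobserved. Conditioned on the history and on the decision to take $v$, this state therefore has distribution $p_v$. By (1), the conditional expected gain is at least $g_v$. Summing over $v$ proves the claim. □

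We call a replay an *$\alpha$-contention resolution scheme* ($\alpha$-CRS) for $\pi$ if $\tau(v)\ge\alpha P(v\mid o)$ for every internal node $v$. Such a replay retains an $\alpha$ fraction of the value of $\pi$ for all monotone lattice-submodular objectives simultaneously.

### 4.2 The Factor 2

We state the theorem for a possibly smaller flat-fee budget, since the proof needs all such budgets.

**Theorem 1.** *Let $0<R\le1$, and suppose that $\mu_i\le R$ for all $i\in I$. Then*

$$\mathrm{OPT}(c)\le\frac2R\,\mathrm{FLAT}(R).$$

*In particular, $\mathrm{OPT}(c)\le2\,\mathrm{FLAT}$ for every tariff $c$.*

The proof also gives a rounding that does not depend on the objective.

**Corollary 1.** *Under the same hypothesis, $\pi$ has an $(R/2)$-CRS whose flat fees always sum to at most $R$.*

For $r\ge0$, define $H_v(r)$ recursively. At a leaf, $H_v(r)=0$. At an internal node, $H_v(r)$ is the larger of

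$$\max_j H_{v_j}(r)\qquad\text{and}\qquad g_v+\sum_jp_v(j)H_{v_j}(r-\mu_v), \tag{2}$$

where the second option is available only if $\mu_v\le r$. Following the maximizing options from the root with budget $R$ gives a replay that pays at most $R$ and has $\sum_v\tau(v)g_v=H_o(R)$.

For every node $w$ in the subtree of $v$, the recursion gives

$$H_w(r)\le H_v(r),\qquad\text{and}\qquad g_w\le H_v(r)\ \text{ if $w$ is internal and }\mu_w\le r. \tag{3}$$

We will bound the value of a subtree using two replays. One has already spent part of its budget and has $r$ left. The other still has its full budget $R$, and its weight is given by the following function. For $0<R\le1$ and $\ell\ge0$, put $\kappa_R=2/R-1$ and

$$\Phi_R(r,\ell)=\begin{cases}\dfrac{\kappa_R\,\ell}{1-R+r}&\text{if }R/2\le r\le R,\\[3mm] 1+\dfrac{2(\ell-r)}{R}&\text{if }0\le r\le R/2.\end{cases}$$

Both expressions equal $2\ell/R$ at $r=R/2$. The function is nonnegative and affine in $\ell$, and it is linear in $\ell$ when $r\ge R/2$.

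**Lemma 3.** *Let $0\le r\le R$ and $a=1-R+r$.*

*(i) Suppose that $r\le R/2$ or $\ell\le a$. Then $\Phi_R(r-m,\ell-m)\le\Phi_R(r,\ell)$ for all $0\le m\le\min\{r,\ell\}$.*

*(ii) If $r\le R/2$ and $r<m\le\min\{R,\ell\}$, then $1+\Phi_R(R-m,\ell-m)\le\Phi_R(r,\ell)$.*

*(iii) If $r\ge R/2$, then $\ell/r\le\Phi_R(r,\ell)$.*

*(iv) If $r\ge R/2$ and $\ell\ge a$, then*

$$\frac{\kappa_r\ell\,(1+\kappa_R\ell)}{1+\kappa_r\ell}\le\Phi_R(r,\ell).$$

*Proof.* (i) The map $t\mapsto\Phi_R(r-t,\ell-t)$ is continuous. While $r-t>R/2$, it equals $\kappa_R(\ell-t)/(a-t)$, which is nonincreasing when $\ell\le a$. Once $r-t\le R/2$, it is constant.

(ii) If $m\le R/2$, then

$$\Phi_R(R-m,\ell-m)=\frac{\kappa_R(\ell-m)}{1-m}\le\frac{\kappa_R(\ell-m)}{1-R/2}=\frac{2(\ell-m)}R.$$

If $m>R/2$, then $\Phi_R(R-m,\ell-m)=2(\ell-R/2)/R$. In both cases the value is at most $2(\ell-r)/R$.

(iii) This follows from $\kappa_Rr-a=(1-R)(2r/R-1)\ge0$.

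(iv) We must show that $\kappa_r(1+\kappa_R\ell)/(1+\kappa_r\ell)\le\kappa_R/a$. The left side is nonincreasing in $\ell$ because $\kappa_r\ge\kappa_R$, so it suffices to consider $\ell=a$. Using $1-a=R-r$ and $\kappa_r-\kappa_R=2(R-r)/(rR)$, we obtain

$$\kappa_R(1+\kappa_ra)-a\kappa_r(1+\kappa_Ra)=(R-r)\left(\kappa_R(1+\kappa_ra)-\frac{2a}{rR}\right).$$

This is nonnegative, since $\kappa_R\ge1/R$ and $1+\kappa_ra\ge a(1+\kappa_r)=2a/r$. □

The next lemma is the core of the proof. It holds for arbitrary nonnegative node weights $g_v$.

**Lemma 4.** *Let $0<R\le1$ and $0\le r\le R$. Let $X$ be a set of internal nodes whose fees are at most $R$. Then every node $v$ satisfies*

$$W_v(X)\le H_v(r)+\Phi_R\bigl(r,L_v(X)\bigr)\,H_v(R). \tag{4}$$

*Proof.* We use induction on the height of $v$, proving (4) for all $R$, $r$, and $X$ together. At a leaf, both sides are zero.

Let $v$ be internal, and put $\ell=L_v(X)$ and $a=1-R+r$. Lemma 1 gives $\ell\le1$.

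We first record what follows from taking $v$. If $v\in X$, then

$$W_v(X)=g_v+\sum_jp_v(j)W_{v_j}(X),\qquad\sum_jp_v(j)L_{v_j}(X)=\ell-\mu_v.$$

Let $s\in[\mu_v,R]$, and apply the induction hypothesis to each child with $s-\mu_v$ in place of $r$. Since $\Phi_R$ is nonnegative, (3) lets us replace each $H_{v_j}(R)$ by $H_v(R)$. Since $\Phi_R$ is affine in its second argument, averaging over the children and using (2) gives

$$W_v(X)\le H_v(s)+\Phi_R(s-\mu_v,\ell-\mu_v)\,H_v(R). \tag{5}$$

*Case 1: $v\notin X$.* Here $W_v(X)$ and $\ell$ are the averages of the corresponding quantities at the children. Averaging the induction hypotheses and using (3) gives (4).

*Case 2: $v\in X$, $\mu_v\le r$, and either $r\le R/2$ or $\ell\le a$.* Apply (5) with $s=r$, followed by Lemma 3(i).

When $r=R$, we have $a=1\ge\ell$, so one of these two cases applies. We have therefore already proved the following at $v$: for every $t\in(0,1]$ and every set $Y$ of internal nodes with fees at most $t$,

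$$W_v(Y)\le\bigl(1+\kappa_tL_v(Y)\bigr)H_v(t). \tag{6}$$

*Case 3: $v\in X$, $\mu_v>r$, and $r\le R/2$.* Apply (5) with $s=R$. By Lemma 3(ii),

$$W_v(X)\le\bigl(1+\Phi_R(R-\mu_v,\ell-\mu_v)\bigr)H_v(R)\le\Phi_R(r,\ell)H_v(R).$$

Cases 1–3 settle every situation with $r\le R/2$.

*Case 4: $r>R/2$, all fees in $X$ are at most $r$, and $\ell>a$.* Apply (6) to $X$, first with $t=r$ and then with $t=R$. This gives

$$W_v(X)-H_v(r)\le\frac{\kappa_r\ell}{1+\kappa_r\ell}\,W_v(X)\le\frac{\kappa_r\ell\,(1+\kappa_R\ell)}{1+\kappa_r\ell}\,H_v(R).$$

Lemma 3(iv) now yields (4).

*Case 5: $r>R/2$ and $X$ is arbitrary.* Let $X_1$ consist of the nodes of $X$ with fee at most $r$, and let $X_2=X\setminus X_1$. One of Cases 1, 2, and 4 proves (4) for $X_1$. By (3) and Lemma 3(iii),

$$W_v(X_2)\le H_v(R)\sum_{w\in X_2}P(w\mid v)\le\frac{L_v(X_2)}r\,H_v(R)\le\Phi_R\bigl(r,L_v(X_2)\bigr)H_v(R).$$

Adding the two bounds proves (4), because $\Phi_R(r,\cdot)$ is linear. □

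*Proof of Theorem 1.* Apply (6) at the root, with $t=R$ and with all internal nodes. By Lemmas 1 and 2,

$$\mathrm{OPT}(c)=W_o\le(1+\kappa_R)H_o(R)\le\frac2R\,\mathrm{FLAT}(R).\qquad\square$$

*Proof of Corollary 1.* Consider the following finite zero-sum game. One player chooses a deterministic replay that always pays at most $R$, and the other chooses an internal node $v$. The first player receives $\tau(v)/P(v\mid o)$.

Given a distribution $\nu$ over nodes, use the weights $g_v=\nu(v)/P(v\mid o)$. Then $W_o=1$, and Lemma 4 supplies a replay with expected payoff at least $R/2$. By the minimax theorem, some mixture of replays has payoff at least $R/2$ against every node. □

Theorem 1 remains true if the buyer chooses the tariff of each item at the time of its selection, subject to an expected payment of at least $\mu_i$. In that case $L_v$ is still at most the expected payment from $v$ onward. Hence flat fees are within a factor 2 of the best adaptive design of tariffs for the given state distributions.

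## 5 Rounding to Bounded Payments

We now replay $\pi$ under an arbitrary second tariff $c'$ with the same means. Taking $c'$ flat improves Theorem 1 for small fees. Taking $c$ flat bounds the loss caused by performance-dependent costs.

### 5.1 Algorithm

Suppose that all payments of $c'$ are at most $\beta\in(0,1)$. For $s\ge0$, write $s=t\beta+\rho$ with an integer $t\ge0$ and $0\le\rho<\beta$, and define

$$y(s)=(1+\beta)^t(1+\rho)-1.$$

Put $y(s)=0$ for $s<0$. Algorithm 1 keeps a reserve of $\beta$, and $s$ denotes its unspent budget beyond the reserve. When it skips a node, it favors the branches on which much spending is expected.

---

**Algorithm 1** Replay under tariff $c'$

1. Set $v\leftarrow o$ and $s\leftarrow1-\beta$.
2. While $v$ is internal and $s>0$, put $b_j=c'_{i_v}(j)$ for each $j$, and perform exactly one of the following actions.
   - With probability $\dfrac{y(s)}{y(s)+L_v}$, take $v$. If state $j$ is observed, set $s\leftarrow s-b_j$ and $v\leftarrow v_j$.
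   - For each $j$, with probability $\dfrac{p_v(j)(b_j+L_{v_j})}{y(s)+L_v}$, skip $v$ and set $v\leftarrow v_j$.

---

The probabilities sum to 1, because equality of the means gives $\sum_jp_v(j)(b_j+L_{v_j})=L_v$. Whenever an item is selected, the unspent budget exceeds $\beta$, so Assumption 1 holds for $c'$.

**Theorem 2.** *Let $c$ and $c'$ be tariffs with the same means, and suppose that all payments of $c'$ are at most $\beta\in(0,1)$. Put $k=\lfloor1/\beta\rfloor$ and*

$$\alpha(\beta)=1-\frac1{(1+\beta)^{k-1}(2-k\beta)}.$$

*Then Algorithm 1 is an $\alpha(\beta)$-CRS for $\pi$, and $\mathrm{OPT}(c')\ge\alpha(\beta)\,\mathrm{OPT}(c)$.*

Choosing one of the two tariffs to be flat gives the following.

**Corollary 2.** *Let $c$ be a tariff.*

*(a) If all flat fees are at most $1/k$ for an integer $k\ge2$, then*

$$\mathrm{FLAT}\ge\left(1-\left(\frac k{k+1}\right)^{k-1}\right)\mathrm{OPT}(c).$$

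*(b) If all payments of $c$ are at most $\beta\in(1/2,1)$, then*

$$\mathrm{FLAT}\le\left(1+\frac1{1-\beta}\right)\mathrm{OPT}(c).$$

### 5.2 Analysis

We need one property of $y$.

**Lemma 5.** *For $s\ge0$ and $0\le b\le\beta$, we have $1+y(s)\le(1+b)(1+y(s-b))$.*

*Proof.* Write $s=t\beta+\rho$ as above. If $b\le\rho$, the claim reduces to $1+\rho\le(1+b)(1+\rho-b)$. If $b>\rho$ and $t=0$, it reduces to $1+\rho\le1+b$. Both inequalities hold. If $b>\rho$ and $t\ge1$, the claim follows from

$$(1+b)(1+\beta+\rho-b)-(1+\beta)(1+\rho)=(b-\rho)(\beta-b)\ge0.\qquad\square$$

**Lemma 6.** *If the loop of Algorithm 1 starts at node $v$ with $s>0$, then it takes each internal node $w$ in the subtree of $v$ with probability at least*

$$P(w\mid v)\,\frac{y(s)}{y(s)+L_v}.$$

*Proof.* We use induction on the distance from $v$ to $w$. The case $w=v$ is immediate. Otherwise, let $w$ lie in the subtree of $v_j$, and abbreviate

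$$b=b_j,\qquad\ell=L_{v_j},\qquad y=y(s),\qquad y'=y(s-b).$$

Put $\lambda=y'/(y'+\ell)$ if $s>b$, and $\lambda=0$ otherwise.

The algorithm can reach $v_j$ by taking $v$ or by skipping it. Applying the induction hypothesis to these two events, we see that it takes $w$ with probability at least

$$P(w\mid v)\,\frac y{y+L_v}\left(\lambda+\frac{b+\ell}{y+\ell}\right).$$

It remains to show that the expression in parentheses is at least 1. If $s\le b$, then $y'=0$, and Lemma 5 gives $y\le b$, which suffices. If $s>b$, the required inequality is equivalent to $\ell(y-y')\le b(y'+\ell)$. Lemma 5 and $\ell\le1$ give

$$\ell(y-y')\le\ell b(1+y')\le b(\ell+y').\qquad\square$$

*Proof of Theorem 2.* Since $1-\beta=(k-1)\beta+(1-k\beta)$, we have $1+y(1-\beta)=(1+\beta)^{k-1}(2-k\beta)$. Lemma 6 and $L_o\le1$ therefore give $\tau(w)\ge\alpha(\beta)P(w\mid o)$ for every internal node $w$. The bound on the value follows from Lemmas 1 and 2. □

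## 6 Tight Instances

Below, payments and probabilities are listed in the order of the states. The objectives are of two kinds. An *additive* objective assigns a fixed value to each selected item. The *success* objective is 1 if some selected item has state $B$, and 0 otherwise. Both are monotone and lattice-submodular.

### 6.1 The Gain over Flat Fees

**Proposition 1.** *The following hold for monotone tariffs without side constraints.*

*(a) The factor $2/R$ in Theorem 1 is best possible for every $R\in(0,1]$.*

*(b) For every integer $k\ge2$, there are instances with fees at most $1/k$ on which $\mathrm{FLAT}/\mathrm{OPT}(c)$ approaches $1-(\frac k{k+1})^k$.*

*Proof.* Take $n$ items with payments $(0,1)$ and probabilities $(1-p,p)$. Every flat fee is $p$. Under $c$, a policy can keep selecting until it first observes state 2.

For (a), give each item value 1, and let $p$ be slightly larger than $R/2$. Then $\mathrm{FLAT}(R)=1$, while $\mathrm{OPT}(c)\ge(1-(1-p)^n)/p$. Let $n\to\infty$ and then $p\downarrow R/2$.

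For (b), use the success objective, and let $p$ be slightly larger than $1/(k+1)$. For $n\ge k$, we have $\mathrm{FLAT}=1-(1-p)^k$ and $\mathrm{OPT}(c)=1-(1-p)^n$. Let $n\to\infty$ and then $p\downarrow1/(k+1)$. □

Together with Corollary 2(a), this shows that the largest possible gain for fees at most $1/k$ is $e/(e-1)+\Theta(1/k)$.

### 6.2 The Loss under Bounded Payments

The next instance is modeled on the familiar tight examples for prophet inequalities.

**Proposition 2.** *For every $\beta\in(1/2,1)$, the factor in Corollary 2(b) is best possible for monotone tariffs with a prescribed selection order. Without side constraints, the best factor is at least $1/(1-\beta)$.*

*Proof.* Put $D=1-\beta$, and fix $0<\varepsilon<\beta-D$. For large $n$, let $p=1/(n(D+2\varepsilon))$. Take $n$ items with payments $(0,D+\varepsilon,\beta)$ and probabilities $(1-p,(1-\varepsilon)p,\varepsilon p)$. Each flat fee is at most $1/n$, so all items are affordable under flat fees. Under $c$, the first positive payment leaves less than $\beta$ and ends the selection.

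Give items $1,\dots,n-1$ value $p$ and item $n$ value 1, and require selection in increasing order. Then $\mathrm{FLAT}=1+(n-1)p$.

For a policy under $c$, let $\delta$ be the probability that it makes a positive payment to one of the first $n-1$ items. Each such selection earns $p$ and causes a positive payment with probability $p$, and at most one positive payment occurs. These items therefore contribute exactly $\delta$ in expectation. Item $n$ is selected with probability at most $1-\delta$, so $\mathrm{OPT}(c)\le1$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the ratio $1+1/D$.

For the second claim, drop the order and give every item value $p$. The same argument gives $\mathrm{OPT}(c)\le1$, while $\mathrm{FLAT}=1/(D+2\varepsilon)$. □

**Proposition 3.** *If $c'$ need not be monotone, then Theorem 2 is also tight at $\beta=1/k$ for every integer $k\ge2$, without side constraints.*

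*Proof.* Let $q>0$ be small, and put $p=q/k+(1-q)q^2$. Take $n$ items with probabilities $(1-p-q,q,p)$, and use the success objective. The tariffs $c_i=(0,0,1)$ and $c'_i=(q^2,1/k,q^2)$ both have mean $p$. Moreover, $\mathrm{OPT}(c)\to1$ as $n\to\infty$.

Under $c'$, selection must stop once state 2 has occurred $k-1$ times and another state has occurred at least once. A policy can therefore succeed only if state 3 precedes the $(k-1)$th occurrence of state 2, or if the first $k-1$ states all equal 2. Hence

$$\mathrm{OPT}(c')\le1-\left(\frac q{p+q}\right)^{k-1}+q^{k-1}.$$

As $q\to0$, the right side tends to $1-(\frac k{k+1})^{k-1}=\alpha(1/k)$. □

### 6.3 Two Relaxations That Do Not Give the Factor 2

For $x\in[0,1]^I$, let $f^+(x)$ be the largest value of $\mathbb E[f(u)]$ over all distributions with $\Pr[u(i)=j]=x_ip_i(j)$ for every $i$ and $j\ge1$. The *concave relaxation* maximizes $f^+(x)$ subject to $\sum_i\mu_ix_i\le1$. The *expected-budget relaxation* maximizes $f_{\rm avg}$ over randomized policies that obey $\mathcal S$ and whose flat fees sum to at most 1 in expectation. Both are upper bounds on $\mathrm{OPT}(c)$, because $L_o\le1$.

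**Proposition 4.** *The concave relaxation can exceed $2.31\cdot\mathrm{FLAT}$ without side constraints. With a downward-closed side constraint, the expected-budget relaxation can approach $3\cdot\mathrm{FLAT}$.*

*Proof.* Let $\omega=0.5671\ldots$ satisfy $\omega=e^{-\omega}$, and use the success objective with $B=2$. Take $n$ small items with fee $n^{-2}$ and success probability $\omega/n$. Add one large item with fee 1 and success probability $1-\omega$. The large item cannot be combined with a small one, so

$$\mathrm{FLAT}=\max\{1-(1-\omega/n)^n,\ 1-\omega\}\longrightarrow1-\omega.$$

Set $x_i=1$ for the small items and $x_i=1-1/n$ for the large item. The success events can be made disjoint, so $f^+(x)\to1$. The first claim follows because $1/(1-\omega)>2.31$.

For the second claim, take $n\ge2$ items with fee $1/2+\varepsilon$, and one free item that is incompatible with all of them. Give every item value 1, so that $\mathrm{FLAT}=1$. A relaxed policy selects all $n$ paid items with probability $1/(n(1/2+\varepsilon))$, and selects the free item otherwise. Its expected cost is 1, and its value tends to 3 as $n\to\infty$ and $\varepsilon\to0$. □

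## 7 Conclusion

Under a budget that may never be exceeded, paying for performance gains at most a factor 2 over paying expected costs, and this factor is tight. Neither submodularity nor side constraints increase it. The proof uses the fact that expected future spending is bounded after every history, which the usual relaxations discard.

Our theorems compare optimal values and transform a given decision tree. They do not compute a near-optimal policy in polynomial time. Two constants also remain undetermined. For fees at most $1/k$ with $k\ge2$, the exponents in Corollary 2(a) and Proposition 1(b) differ by one. Without side constraints, the largest loss for $\beta\in(1/2,1)$ lies between $1/(1-\beta)$ and $1+1/(1-\beta)$.
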